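\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{A short proof of the sampling rates for convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel determined, up to logarithmic
factors, the $L_p$ sampling numbers of the classes of Lipschitz and of bounded
convex functions on $[0,1]^d$, for $d\ge2$ and $1<p<\infty$. We give a short and
self-contained proof of their theorem. It rests on one inequality: if two convex
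functions, bounded by $1$ and with Lipschitz constant $1$, agree on a finite set
that meets every convex subset of the cube of volume larger than $\delta$, then
their $L_d$ distance is at most $C(d)\,\delta^{2/d}$. The inequality is obtained
by applying Fubini's theorem to a single set of points and slopes, with no
covering argument. We obtain the known upper bounds for $p\ne d$, and for $p=d$
we lower the logarithmic factor from $(\log n)^{3/d}$ to $(\log n)^{2/d}$.
\end{abstract}

\section{Introduction}

\subsection{Recovery from function values}

Suppose that a function $f$ on $\Omega:=[0,1]^d$ is known to belong to a model
class $\cK$, and that we observe its values on a finite, non-empty set
$\Lambda\subset\Omega$ of data sites. The best accuracy in $L_p=L_p(\Omega)$ that
these observations guarantee is
\[
\rho(\cK;\Lambda)_{L_p}:=\inf_{A}\,\sup_{f\in\cK}\|f-A(f|_\Lambda)\|_{L_p},
\]
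where $A$ runs over all maps from $\R^\Lambda$ to $L_p$, linear or not. Optimizing
the sites under a budget of $n$ evaluations gives the \emph{sampling numbers}
\[
\rho_n(\cK)_{L_p}:=\inf_{\#(\Lambda)\le n}\rho(\cK;\Lambda)_{L_p}.
\]
To estimate them, one only has to compare functions that share the same data:
\begin{equation}\label{diam}
\tfrac12D\le\rho(\cK;\Lambda)_{L_p}\le D,\qquad
D:=\sup\{\|f-g\|_{L_p}:\ f,g\in\cK,\ f=g\text{ on }\Lambda\}.
\end{equation}
The first bound is the triangle inequality. The second is achieved by any map $A$
that returns a member of $\cK$ fitting the data.

\subsection{Two classes of convex functions}

We write $|x|$ for the Euclidean norm of a vector, $|S|$ for the Lebesgue measure
of a set, and $e_1,\dots,e_d$ for the coordinate vectors. The model classes are
\begin{align*}
\cB&:=\{f:\Omega\to[-1,1]:\ f\text{ is convex}\},\\
\cL&:=\{f\in\cB:\ |f(x)-f(y)|\le|x-y|\text{ for all }x,y\in\Omega\}.
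\end{align*}
Recall that a function $g\in\cL$ has a subgradient at each $x\in(0,1)^d$, that is,
a vector $u$ with $g(y)\ge g(x)+u\cdot(y-x)$ for all $y\in\Omega$, and that
$|u|\le1$.

The sampling numbers of these classes were found by Bonito, Cohen, Dahmen, DeVore,
Petrova and Siegel \cite{BCDDPS}. Let $d\ge2$ and $1<p<\infty$, and set
\begin{equation}\label{qa}
q:=\max\{p,d\},\qquad a:=\frac1d+\frac1q .
\end{equation}
Their main result (Theorems 4.1 and 5.1 of \cite{BCDDPS}, together with the lower
bound in Theorem 2.2(v)) states that for $\cK=\cL$ and $\cK=\cB$,
\begin{equation}\label{rates}
c\,n^{-a}\le\rho_n(\cK)_{L_p}\le C\,n^{-a}(\log n)^{\gamma},\qquad n\ge2,
\end{equation}
where $\gamma=2/q$ if $p\ne d$, and $\gamma=3/d$ if $p=d$. They also show that
tensor product grids cannot reach this rate.

The difficult part of \eqref{rates} is the upper bound for $\cL$. In
\cite{BCDDPS}, it is derived from an estimate for the distribution function of
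$g-f$. Each level set is covered by convex sets that are selected one at a time.
Their rescaled polar bodies are shown to be pairwise disjoint, and are then counted
by means of Mahler's inequality, after the sets close to $\partial\Omega$ have
been suitably enlarged. We know of no other proof.

\subsection{Main result and outline}

We prove \eqref{rates}, with $\gamma=2/q$, for all $d\ge2$ and $1\le p<\infty$.
This contains the result just quoted and improves it when $p=d$. The new
ingredient is the inequality
\begin{equation}\label{key}
\int_\Omega|f-g|^d\le 2\cdot6^d(d!)^2\,\delta(\Lambda)^2,
\qquad f,g\in\cL,\quad f=g\text{ on }\Lambda,
\end{equation}
which holds for an arbitrary set of data sites, with
\[
\delta(\Lambda):=\sup\{|S|:\ S\subset\Omega\text{ is convex and }
S\cap\Lambda=\emptyset\}>0 .
\]
To prove it, we look at the pairs $(x,v)$ for which the hyperplane of slope $v$
through $(x,f(x))$ passes strictly below all the data. For fixed $v$, the
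admissible points $x$ form a convex set without data sites, of volume at most
$\delta(\Lambda)$. For fixed $x$, the admissible slopes in a fixed cube have volume
at least $c\,(g(x)-f(x))_+^d/\delta(\Lambda)$. Fubini's theorem then gives
\eqref{key}, and H\"older's inequality takes care of the other values of $p$.
The level sets, the covering, the disjointness lemma and the enlargement at the
boundary are no longer needed.

The remaining steps follow the plan of \cite{BCDDPS}, and we prove them in full.
The lower bounds are given in \S\ref{S:lower}, the upper bound for $\cL$ in
\S\ref{S:L}, and its extension to $\cB$ in \S\ref{S:B}. We close in \S\ref{S:end}
with remarks on sharpness. The separate results of \cite{BCDDPS} on linear
recovery, which include bounds without logarithms for $p=1$, and for $\cL$ when
$p=\infty$, are not treated here.

Throughout, $d\ge2$, $1\le p<\infty$, the numbers $q$ and $a$ are those of
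\eqref{qa}, and $\log$ is the natural logarithm. The letters $c$ and $C$ stand for
positive constants that depend at most on $d$ and $p$ and may differ at each
occurrence.

\section{Lower bounds for the sampling numbers}\label{S:lower}

The following bound is due to \cite{BCDDPS}. We use their cone example, and a
variant of their paraboloid example, which they trace to \cite{KNP}.

\begin{theorem}\label{T:lower}
For $d\ge2$, $1\le p<\infty$ and $n\ge1$, we have
$\rho_n(\cB)_{L_p}\ge\rho_n(\cL)_{L_p}\ge c\,n^{-a}$.
\end{theorem}

\begin{proof}
The first inequality holds because $\cL\subset\cB$. Let $\#(\Lambda)\le n$ and
$r:=\frac12(2n)^{-1/d}$. The set $U:=\{x\in\Omega:\dist(x,\Lambda)\ge r\}$ has
measure at least $1-n(2r)^d=\frac12$. The functions
\[
\frac{|x|^2}{2d}\qquad\text{and}\qquad
\max_{z\in\Lambda}\frac{2z\cdot x-|z|^2}{2d}=\frac{|x|^2-\dist(x,\Lambda)^2}{2d}
\]
lie in $\cL$, agree on $\Lambda$, and differ by at least $r^2/(2d)$ on $U$. Their
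$L_p$ distance is therefore at least $cn^{-2/d}$. Next, pick $x^*\in U$. The
functions $|x-x^*|/\sqrt d$ and $\max\{|x-x^*|,r\}/\sqrt d$ also lie in $\cL$ and
agree on $\Lambda$. They differ by at least $r/(2\sqrt d)$ on the set
$\{x\in\Omega:|x-x^*|\le r/2\}$, whose measure is at least $c/n$. Their $L_p$
distance is therefore at least $cn^{-1/d-1/p}$. We conclude by \eqref{diam}, using
the first pair if $p\le d$ and the second if $p>d$.
\end{proof}

\section{Upper bounds for the sampling numbers of $\cL$}\label{S:L}

This section is devoted to the following theorem.

\begin{theorem}\label{T:L}
Let $d\ge2$ and $n\ge2$. There is a set $\Lambda_n\subset\Omega$ of at most $n$
points such that any $f,g\in\cL$ which agree on $\Lambda_n$ satisfy
\begin{equation}\label{upperL}
\|f-g\|_{L_p}\le C\,n^{-a}(\log n)^{2/q},\qquad 1\le p<\infty.
\end{equation}
In particular, $\rho_n(\cL)_{L_p}\le C\,n^{-a}(\log n)^{2/q}$ for these $p$.
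\end{theorem}

We shall use twice the classical maximal determinant argument behind Auerbach's
lemma.

\begin{lemma}\label{L:det}
Let $E\subset\R^d$ be a compact set that is not contained in a hyperplane, and let
$x\in E$. There are an invertible matrix $M$ and a simplex $\Delta$ with vertices
in $E$ such that
\[
E\subset x+M[-1,1]^d\qquad\text{and}\qquad|\det M|=d!\,|\Delta|.
\]
\end{lemma}

\begin{proof}
Choose $y^1,\dots,y^d\in E$ so that the matrix $M$ with columns $y^j-x$ has the
largest possible value of $|\det M|$. This value is positive. Let
$\Delta:=\conv\{x,y^1,\dots,y^d\}$. By Cramer's rule and maximality, all
coordinates of $M^{-1}(y-x)$ lie in $[-1,1]$ whenever $y\in E$.
\end{proof}

\subsection{Choice of the data sites}

We ask of the data sites the same two properties as in \cite{BCDDPS}. The proof of
their existence is a condensed form of the one in \cite[\S4.1]{BCDDPS}: one reduces
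to simplices with vertices on a grid, and hits these by random points, as is usual
for $\e$-nets \cite{HW}.

\begin{prop}\label{P:sites}
For each $n\ge2$, there is a set $\Lambda_n\subset\Omega$ of at most $n$ points
such that
\begin{equation}\label{sites}
\delta(\Lambda_n)\le C\,\frac{\log n}{n}\qquad\text{and}\qquad
\max_{x\in\Omega}\dist(x,\Lambda_n)\le C\,n^{-1/d},
\end{equation}
with $C$ depending only on $d$.
\end{prop}

\begin{proof}
Let $m:=\lfloor n/2\rfloor$, $G:=\{0,\frac1m,\dots,1\}^d$ and
$\e:=d(d+1)\log(m+1)/m$. There are at most $(m+1)^{d(d+1)}=e^{m\e}$ simplices with
vertices in $G$. Each one of volume larger than $\e$ is missed by $m$ independent
uniform points of $\Omega$ with probability less than $e^{-m\e}$. Hence some set of
at most $m$ points meets all those of volume larger than $\e$. We form $\Lambda_n$
by adding to this set the centers of the $\lfloor m^{1/d}\rfloor^d$ equal cubes
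that tile $\Omega$. The added points give the second property.

Now let $S\subset\Omega$ be convex and disjoint from $\Lambda_n$, and put
$H:=\conv(S\cap G)\subset S$. If $|H|>0$, we apply Lemma \ref{L:det} to
$E=S\cap G$. The simplex $\Delta$ lies in $S$, so that $|\Delta|\le\e$, and
$|H|\le2^d|\det M|$. Thus, in all cases,
\[
|H|\le2^dd!\,\e .
\]
Suppose that $x\in S$ and that all $2d$ points $x\pm\frac dme_j$ are in $S$. Their
convex hull contains $x+[-\frac1m,\frac1m]^d$, and hence the vertices of a grid
cell containing $x$. Therefore $x\in H$. On the other hand, each line parallel to
$e_j$ meets $S$ in an interval, so for a given $j$ and a given sign, the points
$x\in S$ with $x\pm\frac dme_j\notin S$ have measure at most $d/m$. It follows that
\[
|S|\le|H|+\frac{2d^2}m\le C\,\frac{\log n}n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T:L}}

Inequality \eqref{key} is the sum of the next estimate and of the one obtained from
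it by exchanging $f$ and $g$.

\begin{lemma}\label{L:key}
Let $\Lambda\subset\Omega$ be finite and non-empty. If $f,g\in\cL$ agree on
$\Lambda$, then
\[
\int_\Omega(g-f)_+^d\le6^d(d!)^2\,\delta(\Lambda)^2 .
\]
\end{lemma}

We first deduce the theorem. Take $\Lambda_n$ from Proposition \ref{P:sites}, and
let $f,g\in\cL$ agree on it. By \eqref{key} and \eqref{sites}, and since $f-g$ is
$2$-Lipschitz and vanishes on $\Lambda_n$,
\[
\|f-g\|_{L_d}^d\le C\Big(\frac{\log n}n\Big)^2\qquad\text{and}\qquad
\|f-g\|_{L_\infty}\le Cn^{-1/d}.
\]
As $|\Omega|=1$ and $q=\max\{p,d\}$, we obtain
\[
\|f-g\|_{L_p}^q\le\|f-g\|_{L_q}^q\le\|f-g\|_{L_\infty}^{q-d}\,\|f-g\|_{L_d}^d
\le C\,n^{-q/d-1}(\log n)^2 .
\]
This is \eqref{upperL}, and the bound on $\rho_n(\cL)_{L_p}$ follows from
\eqref{diam}.\qed

\subsection{Proof of Lemma \ref{L:key}}

Write $\delta:=\delta(\Lambda)$. We estimate in two ways the measure of
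\[
W:=\big\{(x,v)\in\Omega\times[-3,3]^d:\ f(x)+v\cdot(z-x)<f(z)
\text{ for all }z\in\Lambda\big\},
\]
which is a relatively open subset of $\Omega\times[-3,3]^d$.

\medskip\noindent
{\bf Fixing the slope.} For a given $v\in[-3,3]^d$, the points $x$ with
$(x,v)\in W$ form the set
\[
\Big\{x\in\Omega:\ f(x)-v\cdot x<\min_{z\in\Lambda}\big(f(z)-v\cdot z\big)\Big\}.
\]
This set is convex and contains no point of $\Lambda$. Integrating in $v$ gives
\begin{equation}\label{Wup}
|W|\le6^d\delta .
\end{equation}

\medskip\noindent
{\bf Fixing the point.} Let $x\in(0,1)^d$ satisfy $g(x)>f(x)$, and write
$g(x)-f(x)=2t$, so that $0<t\le1$. Let $u$ be a subgradient of $g$ at $x$, and set
\[
\phi(y):=f(y)-f(x)-u\cdot(y-x),\qquad S:=\{y\in\Omega:\ \phi(y)\le t\}.
\]
The function $\phi$ is convex and $2$-Lipschitz, and $\phi(x)=0$. Hence $S$ is
compact and convex, and it contains every $y\in\Omega$ with $|y-x|\le t/2$. For
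$z\in\Lambda$ we have $f(z)=g(z)\ge g(x)+u\cdot(z-x)$, that is,
\begin{equation}\label{phiz}
\phi(z)\ge2t,\qquad z\in\Lambda .
\end{equation}
In particular, $S$ contains no data site, and $|S|\le\delta$. Lemma \ref{L:det}
provides an invertible matrix $M$ with $S\subset x+M[-1,1]^d$ and
$|\det M|\le d!\,\delta$. The set $P:=\{w\in\R^d:\|M^Tw\|_{\ell_1}<t\}$ then has
volume
\begin{equation}\label{volP}
|P|=\frac{(2t)^d}{d!\,|\det M|}\ge\frac{(g(x)-f(x))^d}{(d!)^2\,\delta},
\end{equation}
and it satisfies
\begin{equation}\label{polar}
|w\cdot(y-x)|<t,\qquad w\in P,\quad y\in S .
\end{equation}

We claim that $(x,u+w)\in W$ for every $w\in P$. First, since $t\le1$, for each $j$
one of the two points $x\pm\frac t2e_j$ lies in $\Omega$, and hence in $S$. So
\eqref{polar} gives $|w_j|<2$, and $u+w\in[-3,3]^d$. Second, let $z\in\Lambda$ and
$\lambda:=t/\phi(z)$, which lies in $(0,1)$ by \eqref{phiz}. By convexity,
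$\phi(x+\lambda(z-x))\le\lambda\phi(z)=t$, so that $x+\lambda(z-x)\in S$. At this
point, \eqref{polar} gives $w\cdot(z-x)<t/\lambda=\phi(z)$, which is the required
inequality
\[
f(x)+(u+w)\cdot(z-x)<f(z).
\]

The claim shows that the slopes $v$ with $(x,v)\in W$ have measure at least $|P|$.
Integrating \eqref{volP} in $x$ and comparing with \eqref{Wup}, we find
\[
\frac1{(d!)^2\,\delta}\int_\Omega(g-f)_+^d\le|W|\le6^d\delta,
\]
which proves the lemma.\qed

\begin{remark}
The passage from a small sublevel set to a large set of slopes is the comparison
with a cone that underlies Aleksandrov's maximum principle, see
\cite[Chapter 2]{F}, and \eqref{volP}--\eqref{polar} amount to a crude form of
Mahler's inequality. Close relatives of $S$ and $u+P$ are the sets $S(x)$ and
$S^*(x)$ of \cite[\S4.3]{BCDDPS}, and the caps and dual caps used for polytope
approximation in \cite{AFM}. What is added here is the set $W$. It contains the
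sets $u+P$ for all $x$ at once, and \eqref{Wup} controls their overlap, so that no
disjoint subfamily has to be extracted.
\end{remark}

\section{Upper bounds for the sampling numbers of $\cB$}\label{S:B}

We now remove the Lipschitz condition by the dyadic rescaling of
\cite[\S5]{BCDDPS}. A reduction of this kind was used earlier for covering numbers
in \cite{GS}.

\begin{theorem}\label{T:B}
For $d\ge2$, $1\le p<\infty$ and $n\ge2$, we have
$\rho_n(\cB)_{L_p}\le C\,n^{-a}(\log n)^{2/q}$.
\end{theorem}

\begin{proof}
The intervals $[2^{-k},2^{1-k}]$, $k\ge2$, and their reflections about $\frac12$
tile $(0,1)$. Let $R$ run over all products of $d$ such intervals, and let $\Phi_R$
be the affine map, increasing in each coordinate separately, that takes $\Omega$
onto $R$. Each interval is at a distance from $\{0,1\}$ equal to its length, so
$\Phi_R$ maps $[-1,2]^d$ into $\Omega$. For $f\in\cB$, the function
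$f_R:=\frac12f\circ\Phi_R$ is therefore convex on $[-1,2]^d$, with
$|f_R|\le\frac12$. For distinct $x,y\in\Omega$, convexity along the line through
them gives
\[
\frac{f_R(y)-f_R(x)}{|y-x|}\le f_R\Big(y+\frac{y-x}{|y-x|}\Big)-f_R(y)\le1 .
\]
Hence the restriction of $f_R$ to $\Omega$ belongs to $\cL$.

We divide the budget among the rectangles by setting
\[
n_R:=\frac n\sigma\,|R|^{\frac1{2p}},\qquad
\sigma:=\sum_R|R|^{\frac1{2p}}=\Big(2\sum_{k\ge2}2^{-\frac k{2p}}\Big)^d<\infty .
\]
Let $\Lambda$ be the union of the sets $\Phi_R(\Lambda_{\lfloor n_R\rfloor})$ over
all $R$ with $n_R\ge2$, or any single point if there is no such $R$. Then
$\#(\Lambda)\le n$. If $f,g\in\cB$ agree on $\Lambda$, then for every $R$,
\[
\|f_R-g_R\|_{L_p}\le C\,n_R^{-a}(\log n)^{2/q}.
\]
For $n_R\ge2$ this follows from Theorem \ref{T:L}, because
$n_R/2\le\lfloor n_R\rfloor\le n$. For $n_R<2$ it follows from $|f_R-g_R|\le1$.
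Changing variables in each rectangle, we obtain
\[
\|f-g\|_{L_p}^p=2^p\sum_R|R|\,\|f_R-g_R\|_{L_p}^p
\le C\,n^{-ap}(\log n)^{2p/q}\sum_R|R|^{1-a/2}.
\]
Since $a\le1$, we have $1-\frac a2\ge\frac1{2p}$, and the last sum is at most
$\sigma$. The theorem now follows from \eqref{diam}.
\end{proof}

\section{Concluding remarks}\label{S:end}

Theorems \ref{T:lower}, \ref{T:L} and \ref{T:B} together give \eqref{rates} with
$\gamma=2/q$. On the data sites constructed above, the upper bounds are achieved
by any method that returns an interpolant from the model class, for instance by the
algorithms of \cite[\S6]{BCDDPS}.

Neither exponent in \eqref{key} can be improved. Indeed, if one had
$\|f-g\|_{L_p}\le C\delta(\Lambda)^{b}$ for all $\Lambda$ and all $f,g\in\cL$ that
agree on $\Lambda$, then Proposition \ref{P:sites} and Theorem \ref{T:lower} would
force $b\le a$. Thus $b$ cannot exceed $2/d$, and $b=2/d$ is impossible for $p>d$.

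We have not closed the logarithmic gap in \eqref{rates}. In our proof, the
logarithm enters only through the first bound in \eqref{sites}. Whether there are
sets of $n$ points with $\delta(\Lambda)\le C/n$ is the Danzer--Rogers problem, see
\cite{SW}, which to our knowledge is open. By \eqref{key}, a positive answer in
dimension $d$ would remove the logarithms from Theorems \ref{T:L} and \ref{T:B} for
every $1\le p<\infty$, including $p=d$.

\end{document}
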